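\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\tO}{\tilde{O}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\imb}{\operatorname{imb}}

\begin{document}

\title{Stitching Walks with Prescribed Exits:\\
Exact Stable Matching in $\tO(m^{3/4}D^{1/4})$ CONGEST Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk in a network of limited bandwidth can be accelerated by preparing short walks in parallel and stitching them together (Das Sarma, Nanongkai, Pandurangan and Tetali, PODC 2010). That method relies on the walk having no memory. We develop a stitching method for walks in which every node forwards the tokens it receives along an arbitrary prescribed list of exits, using each entry once. Suppose that the lists have total length $M$, polynomial in the size of the network, and that each link occurs in them $O(1)$ times. Direct simulation can take $M$ rounds. We compute the exact outcome, for any number of tokens, in $\tO(M^{3/4}D^{1/4}+D)$ rounds of the CONGEST model with high probability, where $D$ is the diameter. The bound is in terms of $M$, not the number of moves actually made.

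The main application is to the Gale--Shapley algorithm. In a connected bipartite network with $m$ links, where nodes rank their neighbors strictly, the proposer-optimal stable matching can be computed in $\tO(m^{3/4}D^{1/4})$ rounds with high probability. The best general bound we know of for finding any stable matching was $O(m)$. The method also applies to greedy matching under a worst-case edge order and to the rotor-router walk. On a PRAM it computes the stable matching with work $\tO(m^{1+\epsilon})$ and depth $m^{1-\epsilon+o(1)}$, for every fixed $0<\epsilon\le 1/4$.
\end{abstract}

\section{Introduction}

Many network algorithms consist of a token that moves from node to node. In a random walk the next hop is drawn afresh at each visit. In other processes it depends on how often the node has been visited. A rotor-router serves its neighbors in turn, and a suitor in the Gale--Shapley algorithm answers each rejection by proposing to the next name on a list. All of these appear to be sequential, since the token must arrive before anyone knows where it goes next.

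For random walks this appearance is false. Das Sarma, Nanongkai and Pandurangan \cite{DNP09} performed $\ell$ steps in $\tO(\ell^{2/3}D^{1/3})$ rounds on a network of diameter $D$, and with Tetali \cite{DNPT10} they improved this to $\tO(\sqrt{\ell D})$. Their algorithms prepare short walks everywhere and then join them end to end. This is correct because of the Markov property: a short walk prepared in advance is a valid continuation of any history. If exits are prescribed, the property fails. One earlier visit to a node of a prepared walk changes the exit taken there, and can change everything after it.

This paper shows that such walks can nevertheless be stitched. Each stitch repairs all the conflicts it creates, using a polylogarithmic number of reachability computations. As a consequence we obtain an algorithm for exact stable matching whose running time is sublinear in the number $m$ of links whenever $D\le m^{1-\Omega(1)}$. To our knowledge it is the first such algorithm for general networks.

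\subsection{Distributed Computing Model}

We use the synchronous CONGEST model \cite{Peleg}. The network is a connected undirected graph with $n$ nodes, $m$ links and diameter $D$. Nodes have distinct $O(\log n)$-bit identifiers, and initially know their neighbors and their own part of the input. In each round a link carries $O(\log n)$ bits in each direction. Only rounds are counted. The notation $\tO$ hides factors polylogarithmic in $n$. ``With high probability'' means with probability at least $1-n^{-a}$, for any desired constant $a$.

In $O(D)$ rounds the nodes can build a breadth-first tree, learn the size of the input, and learn $D$ within a factor of two. Over this tree, $k$ messages can be broadcast in $O(k+D)$ rounds.

\subsection{Problem Statement, Motivation, and Related Work}

It is convenient to let one node operate several lists.

\begin{definition}[Exit system]
An \emph{exit system} is a directed multigraph, possibly with loops. Its vertices are called \emph{gates} and its edges \emph{wires}. The wires leaving a gate are linearly ordered and form its \emph{list}. Each gate is hosted by a network node, which knows its list. The two ends of a wire are hosted by the same node or by adjacent nodes. We write $E$ for the set of wires, $M=|E|$, and $c\ge1$ for an upper bound on the number of wires that run over one link. We assume $M\le n^{O(1)}$.
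\end{definition}

Initially gate $v$ holds $\sigma(v)$ tokens. A \emph{move} takes a gate that has a token and an unused wire, and sends the token along the first unused wire of the list. A \emph{play} is a sequence of moves, and it is \emph{complete} if no further move is possible. It is well known that all complete plays use the same set $X^*$ of wires \cite{DF91,BL16}; Appendix~\ref{app:trim} recalls the proof.

The \emph{Prescribed Walk} problem is to let every node learn which of its wires belong to $X^*$. This determines how many tokens come to rest at each gate. If there is only one token, every used wire must also learn its position in the walk.

In the \emph{direct simulation}, every gate sends as many tokens as it can in each step. This can take $M$ steps. Collecting the input at one node takes $O(M+D)$ rounds. We want to beat both.

There are two reasons to study the problem. The first is to find out whether the speed-up of \cite{DNPT10} is a property of randomness. A random walk is the special case of long lists with independent uniform entries, whereas our lists are chosen by an adversary. The second reason is that the problem contains stable matching \cite{GS62}, whose classical solution is already a distributed algorithm and runs in $O(m)$ rounds. Kipnis and Patt-Shamir \cite{KP09} proved a lower bound of $\tilde\Omega(\sqrt n)$ rounds for stable matching on networks of logarithmic diameter. The fast algorithms that we know of for general preferences allow some blocking pairs \cite{FKPS10,OR15}. For random walks, in contrast, the bound of \cite{DNPT10} is matched on multigraphs in a range of parameters \cite{NDP11}.

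The closest earlier results are parallel algorithms. Mayr and Subramanian \cite{MS92} evaluate acyclic comparator circuits of size $M$ in parallel time $\tO(\sqrt M)$. We take from them the plan of simulating directly while many tokens are alive and using global steps when few remain. Stable matching corresponds to a comparator network with feedback \cite{Sub94}, in which a token can disturb its own future route. Feder, Megiddo and Plotkin \cite{FMP00} find a stable matching in parallel time $\tO(\sqrt m)$, using an interior-point method and polynomially many processors. Friedrich and Levine \cite{FL13} simulate related processes sequentially by guessing the outcome and then correcting the guess.

Our combinatorial tool is classical. It is the factorization of a balanced system into cycles \cite{CF69}, together with the correspondence between walks and heaps of cycles \cite{Vie86}. The same structure underlies loop erasure \cite{Law80}, cycle popping \cite{Wil96}, and rotations in stable matching \cite{GI89}. Our contribution is to cut an arbitrary system into short, nearly balanced blocks, to use this correspondence to stitch them, and to reduce each stitch to reachability.

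\subsection{Our Results}

\begin{itemize}
\item \textbf{A sublinear time algorithm.} Prescribed Walk can be solved with high probability in $\tO\bigl(c\,(M^{3/4}D^{1/4}+D)\bigr)$ rounds, for arbitrary lists and any number of tokens (Theorem~\ref{thm:main}). For constant $c$ and $D\le M^{1-\Omega(1)}$, this is polynomially smaller than $M$. Unused wires count towards $M$, so the theorem does not improve the bound of \cite{DNPT10} for random walks.

\item \textbf{A parallel version.} For every fixed $0<\epsilon\le1/4$, the algorithm runs on a randomized PRAM with work $\tO(M^{1+\epsilon})$ and depth $M^{1-\epsilon+o(1)}$ (Theorem~\ref{thm:pram}).

\item \textbf{Applications.} With strict preferences over neighbors, the proposer-optimal stable matching can be computed in $\tO(m^{3/4}D^{1/4})$ rounds (Theorem~\ref{thm:sm}). On networks with $O(n)$ links and polylogarithmic diameter this is $\tO(n^{3/4})$. The same bound holds for greedy matching with arbitrary distinct weights (Corollary~\ref{cor:greedy}). The whole infinite trajectory of a single rotor-router walk can be determined in $\tO(m^{3/4}D^2)$ rounds (Theorem~\ref{thm:rotor}). All three results hold with high probability.
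\end{itemize}

\section{A Sublinear Time Algorithm for Prescribed Walks}\label{sec:alg}

\subsection{Description of the Algorithm}

If $M<D$, direct simulation is fast enough. Assume from now on that $M\ge D$, and set
\[
\rho=\bigl\lceil (M/D)^{1/4}\bigr\rceil,\qquad \lambda=\lceil M/\rho\rceil .
\]
As in \cite{DNPT10}, $\lambda$ is the length of the pieces that are prepared in parallel.

Every set $S$ of wires inherits lists from the system. Let $\inn_S(v)$ and $\out_S(v)$ count its wires entering and leaving $v$. Its \emph{imbalance} is
\[
\imb(S)=\tfrac12\sum_v|\inn_S(v)-\out_S(v)|=\sum_v\bigl(\inn_S(v)-\out_S(v)\bigr)_+ ,
\]
and $S$ is \emph{balanced} if $\imb(S)=0$. A \emph{prefix} is a set that consists of an initial part of every list. The \emph{walk from $v$} is the route of a single token started at $v$. In a balanced system it can get stuck only at $v$.

\begin{definition}
An \emph{arrangement} of a set of wires is an ordering of the set in which every list appears in its own order. A \emph{run} is a directed walk without repeated wires whose sequence of wires is an arrangement. A \emph{cycle} is a simple directed cycle, possibly a loop. A \emph{factorization} of a set is a partition into cycles that can be numbered so that $C_1C_2\cdots C_k$ is an arrangement.
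\end{definition}

The wires of a cycle have distinct tails, so their order within the cycle is irrelevant to being an arrangement. Every balanced set has a factorization: follow first wires until a cycle closes, remove that cycle, and repeat. Runs and cycles are stored by giving each wire a pointer to its successor. The numbering of the cycles is never stored.

The algorithm reduces the input to a balanced system, factorizes it, and reads off the answer.

\paragraph{Phase 1: trimming.} For $\lambda$ steps we move the tokens, and also discard wires that no token can reach. What remains is nearly balanced.

\begin{lemma}\label{lem:trim}
In $O(c\lambda+\rho+D)$ rounds one can perform $\lambda$ steps of the direct simulation and compute a set $U$ of unused wires with $\imb(U)\le\rho$, a number $t\le\rho$, and a balanced system $U^+$, with the following properties.
\begin{enumerate}
\item[(a)] $U^+$ is obtained from $U$ by adding a gate $r$, at most $2\rho$ wires leaving $r$, and at most $2\rho$ wires entering $r$. The latter are placed at the ends of their lists. The added wires need not follow links, and are known to all nodes.
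\item[(b)] The first $t$ excursions of the walk from $r$ in $U^+$, with the added wires removed, extend the simulated moves to a complete play.
\end{enumerate}
\end{lemma}

\paragraph{Phase 2: short blocks.} We start speculative tokens on all wires, with distinct priorities, and let them spread for $\lambda$ steps. Sorting the wires by the priority that reaches them gives the following partition.

\begin{lemma}\label{lem:blocks}
In $\tO(c\lambda+\rho D)$ rounds one can partition $U^+$ into blocks $B_0,\dots,B_{q+1}$, with $q\le\rho$, so that:
\begin{enumerate}
\item[(a)] block numbers do not decrease along any list;
\item[(b)] $B_0$ and $B_{q+1}$ consist of the wires leaving and entering $r$, respectively, and every other block has at most $2\lambda$ wires;
\item[(c)] every union of consecutive blocks has imbalance at most $8\rho$.
\end{enumerate}
\end{lemma}

Each block is then balanced by adding artificial wires, called \emph{jumps}, and is factorized by brute force.

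\paragraph{Phase 3: stitching.} We merge the blocks along a binary tree. After each merge we cancel jumps against each other, keeping a factorization throughout. At the root of the tree no jumps are left.

This phase uses two subroutines, which convert cycles into a run and back. A \emph{draft} of a set $K$ is a partition of $K$ into cycles and one nonempty closed walk $w_1\cdots w_k$, called the \emph{spine}. We require that some arrangement of $K$ has the spine wires in this order and has the wires of each cycle consecutive.

\begin{lemma}[\textsc{Insert}]\label{lem:insert}
Given a draft of $K$, one can compute, with high probability, a closed run $W$ that starts at the tail of $w_1$ and ends with $w_k$, and the position of each wire in $W$. The set $K\setminus W$ is a union of cycles of the draft, and $W$ followed by these cycles, in some order, is an arrangement of $K$.
\end{lemma}

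\begin{lemma}[\textsc{Erase}]\label{lem:erase}
Given a closed run, one can compute a factorization of its set of wires.
\end{lemma}

Call a wire \emph{remote} if it is a jump or has an end at $r$.

\begin{lemma}\label{lem:cost}
Suppose that there are $O(\rho^2)$ remote wires, whose ends are known to all nodes. Then any collection of wire-disjoint instances of \textsc{Insert} or \textsc{Erase} can be solved together in $\tO(c\sqrt{MD})$ rounds, with high probability.
\end{lemma}

These five lemmas are proved in the appendix.

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Consider an exit system with $M\le n^{O(1)}$ wires, at most $c$ of them on any link, and any initial placement of tokens. The Prescribed Walk problem can be solved with high probability in $\tO\bigl(c\,(M^{3/4}D^{1/4}+D)\bigr)$ rounds.
\end{theorem}

The key step is the following replacement for concatenation. It may rearrange cycles throughout the system.

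\begin{lemma}[Stitching]\label{lem:stitch}
Let a factorization of $K$ be given, and let $e_1=(u,v)$ and $e_2=(v,w)$ be wires of $K$ that are not loops. Obtain $K'$ by deleting $e_2$ and putting a new wire $e=(u,w)$ in the place of $e_1$. A factorization of $K'$ can be computed with at most one call of \textsc{Insert} and one call of \textsc{Erase}, after the host of $v$ has broadcast one message.
\end{lemma}

\begin{proof}
If $e_1$ and $e_2$ lie on the same cycle, they are consecutive on it. Replacing them by $e$ gives a factorization of $K'$.

Otherwise, write the cycle of $e_2$ as $Pe_2$, where $P$ is a path from $w$ to $v$. Write the cycle of $e_1$ as $Qe_1$, where $Q$ is a path from $v$ to $u$. Both cycles have a wire in the list of $v$. So the host of $v$ knows which of them comes first in any valid numbering of the cycles.

Suppose that $Pe_2$ comes first. In the arrangement given by the factorization, replace $Pe_2$ by $P$ and $Qe_1$ by $Qe$. The result is an arrangement of $K'$ in which the closed walk $PQe$ appears in order. Hence $PQe$ and the remaining cycles form a draft. \textsc{Insert} turns this draft into a closed run followed by cycles, and \textsc{Erase} factorizes the run. Together these cycles are a factorization of $K'$.

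Suppose instead that $Qe_1$ comes first. Reverse every list, keeping the directions of the wires. A partition into cycles is a factorization for the reversed lists if and only if it is one for the original lists, because we can reverse the numbering of the cycles. For the reversed lists, $Pe_2$ comes first. We apply the previous case and then restore the lists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:trim} and~\ref{lem:blocks}.

For $1\le i\le q$, each connected component of $B_i$ floods the descriptions of its wires along those same wires. A component has at most $2\lambda$ wires, and the blocks are disjoint. With pipelining, all these floods take $O(c\lambda)$ rounds. The blocks $B_0$ and $B_{q+1}$ are already known to everyone.

The hosts of each component now apply a common deterministic rule. They add jumps from gates with too many entering wires to gates with too many leaving wires, appending each jump to its tail's list within the block. They then factorize the balanced component. Block $B_i$ receives $\imb(B_i)\le8\rho$ jumps. All $O(\rho^2)$ jumps are broadcast.

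A \emph{segment} is a union of consecutive blocks. We maintain a partition into segments. Each segment has at most $8\rho$ jumps that make it balanced, and a factorization of the segment together with these jumps. In one level we merge adjacent segments in pairs and concatenate their lists. By Lemma~\ref{lem:blocks}(a), this agrees with the lists of $U^+$. The union of the two factorizations is a factorization of the merged segment, which has at most $16\rho$ jumps.

Within a merged segment we repeat the following step. If some jump is a loop, it is a cycle by itself, and we delete it. Otherwise, if some gate has both an entering and a leaving jump, we replace the two by one jump using Lemma~\ref{lem:stitch}. Each step lowers the number of jumps, so there are at most $16\rho$ steps. All nodes know the jumps, so they agree on the sequence of steps without communication.

When no step applies, no gate has both an entering and a leaving jump. The number of jumps then equals the imbalance of the set of jumps. This equals the imbalance of the segment without its jumps, which is at most $8\rho$ by Lemma~\ref{lem:blocks}(c). So the invariant is restored.

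After $O(\log n)$ levels, one segment remains. It is $U^+$, which is balanced, so it has no jumps and we have a factorization of $U^+$. Append a loop to the list of $r$ and take this loop as the spine of a draft. \textsc{Insert} returns a run from $r$ that begins an arrangement of the whole system. Such a run always takes the first unused wire, so it is the walk from $r$. The host of $r$ broadcasts the position at which the $t$-th excursion ends. By Lemma~\ref{lem:trim}(b), every wire now knows whether it belongs to $X^*$. If there is only one token, the positions follow from the step numbers of Phase~1 and the positions returned by \textsc{Insert}.

It remains to count rounds. The segments of one level are wire-disjoint, and the number of remote wires stays $O(\rho^2)$. By Lemma~\ref{lem:cost}, one step in all segments together costs $\tO(c\sqrt{MD})$ rounds, which covers its $O(\rho)$ broadcasts. The total is
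\[
\tO\bigl(c\lambda+\rho D+\rho^2+c\rho\sqrt{MD}\bigr)=\tO\bigl(c\,M^{3/4}D^{1/4}\bigr).
\]
Each of the polynomially many calls uses fresh random bits, and a union bound completes the proof.
\end{proof}

\subsection{Extension to Parallel Computation}

In this subsection there is no network, isolated gates are omitted, and logarithms and probabilities refer to $M$. We use the theorem of Jambulapati, Liu and Sidford \cite{JLS19}: single-source reachability in a digraph with $N$ vertices and $O(N)$ arcs can be solved with high probability in work $\tO(N)$ and depth $N^{1/2+o(1)}$.

\begin{theorem}\label{thm:pram}
For every fixed $0<\epsilon\le1/4$, Prescribed Walk can be solved on a randomized PRAM, with high probability, in work $\tO(M^{1+\epsilon})$ and depth $M^{1-\epsilon+o(1)}$.
\end{theorem}

The proof is in Appendix~\ref{app:pram}.

\section{Applications}

\subsection{A Distributed Algorithm for Stable Matching}

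Let the network be bipartite, with \emph{proposers} on one side and \emph{receivers} on the other. Every node ranks its neighbors strictly and prefers any of them to being unmatched. A matching is \emph{stable} if no two neighbors prefer each other to their situation in it.

In the deferred acceptance algorithm, a free proposer applies to the next receiver on its list, and a receiver rejects all but the best application so far. In any order of execution, the algorithm ends with the stable matching that is best for every proposer \cite{GS62,GI89}.

\begin{theorem}\label{thm:sm}
In a connected bipartite network with strict preferences over neighbors, the proposer-optimal stable matching can be computed with high probability in $\tO(m^{3/4}D^{1/4})$ rounds.
\end{theorem}

\begin{proof}
We use a form of the comparator construction of \cite{MS92,Sub94}. A receiver with ranking $a_1,\dots,a_d$, best first, hosts gates $g_1,\dots,g_{d+1}$. For $i\le d$, the list of $g_i$ has a wire to $g_{i+1}$ followed by a \emph{rejection wire} to $a_i$. The list of $g_{d+1}$ is empty.

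A proposer hosts one gate, with one token. Its list has one \emph{proposal wire} for each neighbor, in order of preference. The proposal wire from $a_i$ to the receiver above enters $g_i$.

Consider a play in which the tokens inside a receiver are moved as far as possible after each proposal. By induction on $i$, the wire $(g_i,g_{i+1})$ has then been used if and only if one of $a_1,\dots,a_i$ has proposed. So the rejection wire to $a_i$ has been used if and only if both $a_i$ and someone better have proposed. A proposer uses its next wire exactly when it is free. The play is therefore an execution of deferred acceptance.

A pair is matched if and only if its proposal wire is in $X^*$ and its rejection wire is not. Here $M=3m$ and $c=2$. Since $D\le m$, Theorem~\ref{thm:main} gives the bound.
\end{proof}

The same construction and Theorem~\ref{thm:pram} give the parallel bound stated in the abstract.

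Now let the links of an arbitrary network have distinct weights. The \emph{greedy matching} is obtained by repeatedly taking the heaviest remaining link and deleting its ends. The usual distributed algorithm \cite{Hoe04} takes $\Theta(n)$ rounds in the worst case.

\begin{corollary}\label{cor:greedy}
In a connected network with distinct link weights, the greedy matching can be computed with high probability in $\tO(m^{3/4}D^{1/4})$ rounds.
\end{corollary}

\begin{proof}
Let every node act both as a proposer and as a receiver, ranking its neighbors by weight. Each link gives two proposer--receiver pairs. Both pairs of the heaviest link belong to every stable matching. By induction, the only stable matching consists of both pairs of every greedy link. The construction above applies with $M=6m$ and $c=4$.
\end{proof}

\subsection{The Rotor-Router Walk}

In the rotor-router walk, each node has a cyclic order of its neighbors and an initial pointer. It forwards the token to these neighbors in turn.

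\begin{theorem}\label{thm:rotor}
Consider a rotor-router walk with one token, started at a node $s$ of a connected undirected network. With high probability, after $\tO(m^{3/4}D^2)$ rounds every node can decide, for every $\ell$, whether it holds the token at time $\ell$.
\end{theorem}

\begin{proof}
The walk is known to settle into an Euler tour \cite{PDDK96,YWB03}. We recall the argument in the form that we need.

Give each node a list consisting of one full turn of its rotor, from the current position. This system is balanced, so its walk from $s$ ends at $s$ and exhausts the list of $s$. Call this stretch a \emph{tour}. The rotor-router walk is a sequence of tours. A node is \emph{full} in a tour if all its leaving wires are used, or equivalently all its entering wires.

Suppose that $v\ne s$ is visited in tour $i$. Its last exit in that tour is the last wire of its list in tour $i+1$. If the head of that wire is full in tour $i+1$, then so is $v$. These last exits form a tree directed towards $s$, and $s$ is full. So every node visited in tour $i$ is full in tour $i+1$. All neighbors of a full node are visited. Hence all nodes are full in tour $D+1$. That tour leaves every rotor where it found it, and so repeats forever.

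Take a known $D'$ with $D\le D'\le 2D$, and give each node a list of $D'+1$ full turns. The walk from $s$ in this system consists of the first $D'+1$ tours. Theorem~\ref{thm:main}, with $M=O(mD)$ and $c=O(D)$, finds all its positions in $\tO(m^{3/4}D^2)$ rounds. We broadcast its length. Its last $2m$ steps repeat forever.
\end{proof}

\section{Concluding Remarks}

Walks can be stitched in sublinear time even when an adversary prescribes their exits. Our bounds are not known to be tight. For stable matching on sparse networks of small diameter, the upper bound is now $\tO(n^{3/4})$, while the known lower bound for small diameter is $\tilde\Omega(\sqrt n)$. On dense networks our bound exceeds $n$, and it would be interesting to know whether $\tO(n)$ rounds always suffice.

A second question is whether $M$ can be replaced by the number $\ell$ of moves actually made, as it is for random walks. Our algorithm prepares the whole system, including parts that the token never visits. Avoiding this seems to require a new idea.

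\appendix
\section{Omitted Proofs of Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:trim}}\label{app:trim}

For $S\subseteq E$, let $F(S)$ be the prefix that contains the first $\min\{\sigma(v)+\inn_S(v),\,\out_E(v)\}$ wires of the list of each gate $v$. If $S\subseteq S'$, then
\begin{equation}\label{eq:lip}
F(S)\subseteq F(S')\qquad\text{and}\qquad \out_{F(S')\setminus F(S)}(v)\le\inn_{S'\setminus S}(v)\quad\text{for all }v.
\end{equation}
In particular, $|F(S')\setminus F(S)|\le|S'\setminus S|$.

The wires used by a complete play form a fixed point of $F$. If a play has so far used $S$, then its next wire lies in $F(S)$. By induction, every play stays inside every fixed point. So all complete plays use the least fixed point, which is $X^*$.

Put $X_0=\emptyset$ and $Y_0=E$, and let $X_{i+1}=F(X_i)$ and $Y_{i+1}=F(Y_i)$. One iteration takes $O(c)$ rounds. The set $X_i$ is what the direct simulation uses in $i$ steps. The sets $X_i$ increase, the sets $Y_i$ decrease, and $X_i\subseteq X^*\subseteq Y_i$. Let
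\[
Z_i=(X_{i+1}\setminus X_i)\cup(Y_i\setminus Y_{i+1}).
\]
These sets are disjoint, and by \eqref{eq:lip} their sizes do not increase. Hence $|Z_\lambda|\le M/\lambda\le\rho$.

Let $U=Y_\lambda\setminus X_\lambda$. It is the disjoint union of $Z_\lambda$ and $F(Y_\lambda)\setminus F(X_\lambda)$. By \eqref{eq:lip},
\[
\out_U(v)\le\out_{Z_\lambda}(v)+\inn_U(v),
\]
and so $\imb(U)\le\rho$.

Let $\tau(v)=\out_{X_{\lambda+1}\setminus X_\lambda}(v)$ and $t=\sum_v\tau(v)\le\rho$. After $\lambda$ steps, gate $v$ holds at least $\tau(v)$ tokens. If it holds more, then it has exactly $\tau(v)$ unused wires. Therefore we complete the play by selecting $\tau(v)$ tokens at each gate $v$ and moving these $t$ tokens one after another, each until it is stuck. These moves use only wires of $U$, since $X^*\subseteq Y_\lambda$.

Start the list of a new gate $r$ with $\tau(v)$ wires to each gate $v$. Next, for each other gate that still has more leaving than entering wires, append to the list of $r$ as many wires to that gate as are missing. There are at most $\imb(U)\le\rho$ of these. Finally, for each other gate that has more entering than leaving wires, append the missing number of wires to $r$ at the end of its list. All gates other than $r$ are now balanced, and hence so is $r$. We host $r$ at the root of the breadth-first tree and broadcast the added wires. This proves (a).

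The walk from $r$ cannot get stuck elsewhere. It returns to $r$ exactly when it is at a gate whose wires in $U$ are exhausted. So its first $t$ excursions are the moves of the $t$ selected tokens, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lem:blocks}}\label{app:blocks}

Number the wires of $U$ from $1$ to $|U|$ so that the numbers increase along every list. This takes $O(D)$ rounds, using prefix sums on the breadth-first tree. Let $A_j$ be the set of the first $j$ wires.

For $S\subseteq U$, let $F_0(S)$ contain the first $\min\{\inn_S(v),\out_U(v)\}$ wires of the list of each gate $v$ in $U$. This map also satisfies \eqref{eq:lip}. Define
\[
S_j^0=A_j,\qquad S_j^{i+1}=A_j\cup F_0(S_j^i),\qquad S_j=S_j^\lambda .
\]
These are prefixes of $U$, and they increase with both $i$ and $j$. Also $S_0=\emptyset$ and $S_{|U|}=U$.

\emph{Consecutive sets are close.} By \eqref{eq:lip},
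\[
|S_{j+1}^{i+1}\setminus S_j^{i+1}|\le1+|S_{j+1}^{i}\setminus S_j^{i}|.
\]
Hence $|S_{j+1}\setminus S_j|\le\lambda+1$.

\emph{Every set is nearly balanced.} By \eqref{eq:lip}, the size of $S_j^{i+1}\setminus S_j^i$ does not increase with $i$. So $|S_j^{\lambda+1}\setminus S_j|\le M/\lambda\le\rho$. Since $S_j\subseteq U$,
\[
\inn_{S_j}(v)\le\out_{F_0(S_j)}(v)+\bigl(\inn_U(v)-\out_U(v)\bigr)_+ .
\]
We have $F_0(S_j)\subseteq S_j^{\lambda+1}$. Subtracting $\out_{S_j}(v)$ and summing the positive parts gives
\[
\imb(S_j)\le|S_j^{\lambda+1}\setminus S_j|+\imb(U)\le2\rho .
\]

\emph{All sets can be computed at once.} Let $a^i(e)=\min\{j:e\in S_j^i\}$. Suppose that $e$ is the $p$-th wire in the list of $v$ in $U$. Then $a^{i+1}(e)$ is the minimum of $a^0(e)$ and the $p$-th smallest value of $a^i$ on the wires of $U$ entering $v$. The latter is $\infty$ if there are fewer than $p$ such wires. So $a^\lambda$ is computed in $O(c\lambda)$ rounds.

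Let $q=\lceil|U|/\lambda\rceil\le\rho$ and $j_0=0$. For $1\le i\le q$, let $j_i$ be the least $j$ with $|S_j|\ge\min\{i\lambda,|U|\}$. Each $j_i$ is found by binary search in $O(D\log n)$ rounds. Put $B_i=S_{j_i}\setminus S_{j_{i-1}}$, and let $B_0$ and $B_{q+1}$ be as in the statement.

Property (a) holds because the $S_j$ are nested prefixes. Property (b) follows from $|S_{j_i}|\le(i+1)\lambda$ and $|S_{j_{i-1}}|\ge(i-1)\lambda$. For (c), a difference of two sets $S_j$ has imbalance at most $4\rho$, and each of $B_0$ and $B_{q+1}$ adds at most $2\rho$. \qed

\subsection{Three primitives}

A \emph{local digraph} has the wires as its vertices. Each of its arcs joins two wires that have a gate in common, and is known to the host of that gate. We use three operations on local digraphs.
\begin{itemize}
\item \textsc{Reach} finds the vertices that are reachable from a given set of sources.
\item \textsc{Rank} applies to a union of disjoint paths, and tells each vertex its position on its path.
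\item \textsc{Min} takes keys of $O(\log n)$ bits, and tells each vertex the smallest key among the vertices that can reach it, including itself.
\end{itemize}

\textsc{Min} reduces to $O(\log n)$ calls of \textsc{Reach}, one for each bit. Suppose that every vertex knows the first $b$ bits of its answer. Keep only the arcs between vertices whose known bits agree. Make a vertex a source if its key begins with its own known bits followed by $0$. All vertices on a path to $x$ from the vertex that gives $x$ its answer have the same answer. So the next bit of the answer of $x$ is $0$ exactly when $x$ is reached.

The next two proofs implement \textsc{Insert} and \textsc{Erase} with $O(\log n)$ calls of these primitives. The digraphs used have $O(1)$ arcs per wire, and no arcs between different instances. Wire-disjoint instances can therefore share the calls.

\subsection{Proof of Lemma~\ref{lem:insert}}

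Fix an arrangement that witnesses the draft. A \emph{piece} is a cycle or a spine wire. Write $P\to P'$ if some wire of the piece $P$ precedes some wire of the piece $P'$ in a list. In that case $P$ is earlier than $P'$ in the arrangement. The \emph{label} of a cycle $C$ is the least $i$ for which there is a chain
\[
C=C^1\to C^2\to\cdots\to C^p\to w_i
\]
in which $C^1,\dots,C^p$ are cycles. If there is no such chain, the label is $\infty$. Let $K_i$ be the union of the cycles with label $i$, and let $v_i$ be the tail of $w_i$.

\paragraph{The labels locate the cycles along the walk.} Keep the cycles of each $K_i$ in their given order. We claim that
\begin{equation}\label{eq:gaps}
K_1\,w_1\,K_2\,w_2\cdots K_k\,w_k\,K_\infty
\end{equation}
is an arrangement. If $C\to C'$, the label of $C$ is at most that of $C'$. If $C\to w_i$, the label of $C$ is at most $i$. If $w_i\to C$ and $C$ has a finite label $j$, then $w_i$ is earlier than $w_j$, so $j>i$. The spine wires keep their order. This proves the claim. It also shows that a chain witnessing the label $i$ stays within $K_i$ until its last term.

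Next we claim that the walk from $v_1$ in $K$ traverses all of $K_1$, then $w_1$, then all of $K_2$, and so on up to $w_k$. Suppose that it has used exactly the wires before $K_i$ in \eqref{eq:gaps} and stands at $v_i$. The set $K_i$ is a balanced prefix of the unused wires. So the walk stays in $K_i$ until it is at $v_i$ and has used all wires of $K_i$ leaving $v_i$. Let $X$ be the part of $K_i$ that it has then used. This is a balanced prefix of $K_i$.

A balanced prefix $X$ of a factorized set is always a union of cycles. Indeed, the earliest cycle consists of first wires. If $X$ contains one of its wires, then by balance $X$ contains a wire leaving the head of that wire, and hence the next wire of the cycle. So $X$ contains all of this cycle or none of it. Remove the cycle and use induction.

Our set $X$ thus contains every cycle of $K_i$ through $v_i$. Being a prefix, it contains a cycle $C$ of $K_i$ whenever $C\to C'$ and $C'\subseteq X$. Following the witnessing chains backwards gives $X=K_i$. The next wire of the walk is then $w_i$, which proves the claim.

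Let $W$ be this walk up to and including $w_k$. It has the properties required by the lemma. The sets $K_1,\dots,K_k$ are the intervals of $W$ between spine wires, and we call them \emph{gaps}. We compute $W$ by enlarging the spine until all gaps are empty.

\paragraph{Splitting a gap.} Choose a uniformly random wire in a nonempty gap $K_i$, and let $C$ be its cycle. Let $A$ be the union of $C$ and all cycles that can be reached from $C$ by chains within $K_i$. At every gate of $A$, mark the first wire of $A$ in its list.

The gate $v_i$ has a marked wire, because of the chain from $C$ to $w_i$. All wires of $C$ are marked, since $C$ is the earliest cycle of $A$. Every other cycle of $A$ has an unmarked wire, since it has a predecessor in $A$.

Follow the marked wires from $v_i$. At each gate, this route stays on its current cycle or passes to an earlier one. It cannot go all the way around a cycle other than $C$. So it meets cycles $C_1,\dots,C_d=C$, each earlier than the one before. For $j<d$, it follows a proper subpath $\alpha_j$ of $C_j$. Let $\beta_j$ be the rest of $C_j$. Insert the closed walk
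\[
\alpha_1\cdots\alpha_{d-1}\;C\;\beta_{d-1}\cdots\beta_1
\]
into the spine just before $w_i$, and remove $C_1,\dots,C_d$ from the set of cycles.

The result is again a draft. To see this, reorder $K_i$ within \eqref{eq:gaps} in three parts. First come the cycles outside $A$, in their given order; no wire of $A$ precedes one of their wires in a list. Next come $\alpha_1,\dots,\alpha_{d-1}$, whose wires are first in their lists within $A$. Last come the cycles of $A$ in their given order, with $C_j$ replaced by $\beta_j$ for $j<d$. This is an arrangement in which the new spine appears in order and the remaining cycles are consecutive.

The starting gate and the last wire of the spine have not changed, so neither has $W$. The chosen wire now lies on the spine. With probability at least $1/2$, every new gap inside $K_i$ therefore has at most $\frac34|K_i|$ wires. We split all gaps at once, recompute the labels, and repeat. After $O(\log n)$ iterations the spine equals $W$ with high probability, by a Chernoff bound for each wire and a union bound.

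\paragraph{Implementation.} Each iteration makes a constant number of calls.
\begin{enumerate}
\item \textsc{Rank} numbers the spine.
\item \textsc{Min} computes the labels. It is run on the reverse of the digraph that joins each cycle wire to its successor and each wire to the next wire of its list. Spine wires have their positions as keys, and other wires have key $\infty$.
\item Each gap is connected, so \textsc{Min} with random keys and arcs in both directions selects one wire in it. Keys from a large polynomial range are distinct with high probability.
\item One call of \textsc{Reach} finds the sets $A$, and another finds the marked routes.
\end{enumerate}
Successor pointers change only at $v_i$ and at gates where a marked route changes cycles. The hosts make these changes locally. A last call of \textsc{Rank} gives the positions in $W$. \qed

\subsection{Proof of Lemma~\ref{lem:erase}}

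We first recall loop erasure. Let $Q$ be a run from $x$ to $y$, and put $u_0=x$. While $u_i\ne y$, let $p_{i+1}$ be the last wire of $Q$ that leaves $u_i$, and let $u_{i+1}$ be its head. The run never returns to $u_i$ after $p_{i+1}$. So $p_1\cdots p_s$ is a simple path from $x$ to $y$, and
\[
Q=L_0\,p_1\,L_1\cdots p_s\,L_s ,
\]
where the $L_i$ are closed runs, possibly empty. Call them the \emph{detours} of $Q$. Each $p_i$ is last in its list within $Q$. Hence the detours followed by the path form an arrangement.

Now let $W$ be a closed run with $k$ wires. If $k=1$, it is a cycle. Otherwise write $W=W'W''$, where $W'$ has $\lceil k/2\rceil$ wires. Loop erasure of $W'$ gives a path through gates $u_0,\dots,u_s$. The run $W''$ goes from $u_s$ to $u_0$.

Put $s_0=s$ and cut $W''$ as follows. While $s_{j-1}>0$, let $Q_j$ be the next stretch of $W''$ up to its first arrival at a gate $u_i$ with $i<s_{j-1}$, and put $s_j=i$. This gives $W''=Q_1\cdots Q_zR$, where $s_z=0$ and $R$ is a closed run, possibly empty. Let $\pi_j$ be the part of the path from $u_{s_j}$ to $u_{s_{j-1}}$. Then
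\[
(\text{detours of }W')\;\pi_z\cdots\pi_1\;Q_1\cdots Q_z\;R
\]
is an arrangement.

No wire of $Q_1,\dots,Q_j$ leaves a gate $u_i$ with $i<s_{j-1}$. So $\pi_j$ shares no tail with these runs, and it shares none with the other $\pi$'s. We may therefore move each $\pi_j$ to just after $Q_j$. Next, replace $Q_j$ by its detours followed by its loop-erased path $\kappa_j$. The closed walk $\kappa_j\pi_j$ has distinct tails, so it is a cycle.

We have obtained an arrangement of $W$ that is a sequence of cycles and closed runs. Each of these closed runs is an interval of $W'$ or of $W''$, so it has at most $\lceil k/2\rceil$ wires. We factorize them recursively and simultaneously. The recursion has depth $O(\log n)$.

Each level makes a constant number of calls. \textsc{Rank} and \textsc{Min} tell every wire its position and the ends of its interval. A loop-erased path is found by \textsc{Reach} along last wires. To cut $W''$, give each of its wires the key $i$ if its head is $u_i$ with $i<s$, and the key $s$ otherwise. The cuts occur where the running minimum of the keys, started at $s$, drops. One call of \textsc{Min} finds these places. The successor pointers of the new cycles are then set locally. \qed

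\subsection{Proof of Lemma~\ref{lem:cost}}

It suffices to implement \textsc{Reach} and \textsc{Rank} in $\tO(c\sqrt{MD})$ rounds. We use the standard sampling method \cite{UY91,Nan14}.

Let $h=\lceil\sqrt{MD}\rceil$. Make every remote wire a \emph{hub}. Make every other wire a hub independently with probability $\min\{1,C\log n/h\}$, for a large constant $C$. With high probability the number of hubs is
\[
k=\tO(M/h+\rho^2)=\tO\bigl(\sqrt{M/D}\bigr).
\]
Also with high probability, on each of any polynomially many fixed simple paths, every $h$ consecutive vertices include a hub.

For \textsc{Reach}, run a breadth-first search of depth $h$ in the local digraph from each hub, and one from the whole set of sources. A search starts at both ends of each initial wire. It records any remote wire that it meets, but does not continue through it. Each search sends $O(1)$ messages over each wire, all in one step of that search.

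Delay each search by an independent uniform number of steps between $0$ and $k$, as in \cite{LMR94}. With high probability, every wire then carries $O(\log n)$ messages in every step. So all searches finish in $\tO(c(h+k))$ rounds.

Now broadcast the hubs that were met by the search from the sources. Then broadcast the new hubs met by the searches from those hubs, and continue in this way. There are at most $k+1$ stages and $O(k)$ messages in all, so this takes $O((k+1)D)$ rounds. A wire declares itself reachable if it was met by the search from the sources or by the search from a broadcast hub. Such a wire is indeed reachable. Conversely, fix in advance a simple path from the sources to each reachable wire. The hubs on this path are at most $h$ apart and include all its remote wires. So all of them are broadcast, and the wire is found.

For \textsc{Rank}, the first vertex of each path and each hub send a counter forward to the next hub, or to the end of the path. This takes $O(ch)$ rounds. Each hub then broadcasts where its counter came from and how far it travelled. From this all nodes deduce the positions of the hubs, and then those of their own wires.

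Both procedures take $\tO(c(h+k)+(k+1)D)=\tO(c\sqrt{MD})$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:pram}}\label{app:pram}

The correctness of the algorithm does not depend on the value of $\rho$. Take $\rho=\lceil M^\epsilon\rceil$ and $\lambda=\lceil M/\rho\rceil$. Including jumps, there are $O(M+\rho^2)=O(M)$ wires.

The iterations in Appendix~\ref{app:trim} are monotone, so each wire changes status at most once in each of the two sequences. By processing only the wires that change, we use work $\tO(M)$ and depth $\tO(\lambda)$. The same bounds hold for computing any one set $S_j$ of Appendix~\ref{app:blocks}. We run the at most $\rho$ binary searches for the indices $j_i$ in parallel, computing each probed set from scratch. This gives the blocks in work $\tO(\rho M)$ and depth $\tO(\lambda)$.

One processor per block adds the jumps and factorizes the block in time $\tO(\lambda+\rho)$. It follows first wires and keeps the current path on a stack.

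Phase 3 makes $\tO(\rho)$ successive calls of \textsc{Reach} and \textsc{Rank}, on digraphs of size $O(M)$. Each digraph is built by sorting, in work $\tO(M)$ and polylogarithmic depth. \textsc{Rank} is done by pointer jumping, and \textsc{Reach} by the algorithm of \cite{JLS19}. The total work is $\tO(\rho M)$. The total depth is $\tO(M/\rho)+\rho M^{1/2+o(1)}$, which is $M^{1-\epsilon+o(1)}$ because $\epsilon\le1/4$. \qed

\end{document}
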